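\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}

\numberwithin{equation}{section}
\renewcommand{\baselinestretch}{1.15}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A simple proof of the central limit theorem for\\ realized range-based variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stable central limit theorem of Christensen and Podolskij for realized range-based variance. Within a sampling interval, the movement of volatility can be approximated by a drift, and Girsanov's theorem shows that an even functional of the price path does not react to this drift at first order. The mixed Gaussian limit is then read off a telescoping product, and a change of measure makes the convergence stable. The range is never differentiated, the locations of the high and the low play no role, and no martingale limit or representation theorem is used. One argument covers continuously and discretely observed ranges, and the volatility is allowed to vanish.
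\end{abstract}

\section{Introduction}

Volatility cannot be observed, and much of financial econometrics is concerned with recovering it from prices. With high-frequency data the standard tool is \textit{realized variance} ($RV$), which adds up squared intraday returns to estimate the \textit{integrated variance} ($IV$); see, e.g., Andersen, Bollerslev, Diebold and Labys (2001) or Barndorff-Nielsen and Shephard (2002).

The range of a Brownian path, whose law was found by Feller (1951), says more about its scale than the return does (e.g., Parkinson (1980) or Garman and Klass (1980)). This led Martens and van Dijk (2007) and Christensen and Podolskij (2007), the latter henceforth CP, to the \textit{realized range-based variance} ($RRV$):
\begin{equation}
\label{RRV}
RRV_{m}^{\Delta} = \frac{1}{\lambda_{2,m}} \sum_{j=0}^{n-1} s_{j,m}^{2}.
\end{equation}
Here the day is cut into $n$ intervals of length $\Delta = 1/n$, $s_{j,m}$ is the high-low formed from $m$ returns in interval $j$, and $\lambda_{2,m}$ is a normalization. The main theorem of CP is a stable central limit theorem (CLT) for $\sqrt{n}(RRV_m^{\Delta} - IV)$ that allows for drift, stochastic volatility and leverage.

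The difficulty is that freezing the volatility over an interval causes a relative error of order $n^{-1/2}$, which is exactly the order of the CLT. CP compute this error by differentiating the range at the almost surely unique times of the Brownian high and low, and they show by symmetry that the derivative has mean zero. They obtain the limit law from the stable limit theorem in Jacod and Shiryaev (2003, Theorem IX.7.28). The later treatments known to us keep this plan. Christensen and Podolskij (2012) apply it to multipower variation. Duembgen and Podolskij (2015) prove a CLT for differentiable path functionals, and return to the argument of CP for the range (see their Example 3).

We use only that the squared range is even, quadratic under scaling, and locally Lipschitz in the supremum norm. In that norm a stochastic integral is close to its own moving average, which is absolutely continuous. The error from freezing the volatility can therefore be treated as a \emph{drift}, and removed by Girsanov's theorem. This has three consequences. First, no derivative of the range is needed. Second, the resulting bound is uniform over a whole class of functionals, so it applies directly to the characteristic function and to all $m$ at once. Third, stable convergence requires no further estimate, because weighting by a test variable only adds one more drift.

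The paper continues as follows. Section 2 describes the model, states the results and compares the proof with earlier work. Section 3 concludes, and the Appendix holds the proofs.

\section{The semimartingale setting}

The log-price $p$ lives on a filtered probability space $(\Omega, \F, (\F_t)_{t \geq 0}, \mathbb{P})$ and is given by:\footnote{We impose the usual conditions. Nothing is lost, since a Brownian motion remains one when the filtration is augmented. The filtration need not be generated by Brownian motions.}
\begin{equation}
\label{Price}
p_t = p_0 + \int_0^t \mu_u \dd u + \int_0^t \sigma_u \dd W_u,
\end{equation}
where $W$ is an $(\F_t)$-Brownian motion. As in CP, $\mu$ is locally bounded and predictable, while $\sigma$ is adapted and c\`adl\`ag. The integrated variance and the \textit{integrated quarticity} are:
\begin{equation}
IV = \int_0^1 \sigma_u^2 \dd u, \qquad IQ = \int_0^1 \sigma_u^4 \dd u.
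\end{equation}

\subsection{Range-based estimation}

We treat full observation of the path as the case $m = \infty$. Put $T_m = \{0, 1/m, \ldots, 1\}$ for $m \in \mathbb{N}$ and $T_\infty = [0,1]$. For $x \in C[0,1]$, set:
\begin{equation}
R_m(x) = \max_{s,t \in T_m} \{x_t - x_s\}, \qquad
\lambda_{r,m} = \E[R_m(W)^r], \qquad
\Lambda_m = \frac{\lambda_{4,m} - \lambda_{2,m}^2}{\lambda_{2,m}^2}.
\end{equation}
With $t_j = j/n$, the range in Equation \eqref{RRV} is $s_{j,m} = R_m\bigl((p_{t_j + t/n})_{0 \leq t \leq 1}\bigr)$. The companion estimator of $IQ$ is $RRQ_m^{\Delta} = n \lambda_{4,m}^{-1} \sum_{j=0}^{n-1} s_{j,m}^4$. We first record the consistency result of CP, which is needed only to make the CLT feasible.

\begin{theorem}
\label{LLN}
As $n \to \infty$, $RRV_m^{\Delta} \overset{p}{\to} IV$ and $RRQ_m^{\Delta} \overset{p}{\to} IQ$, uniformly in $m \in \mathbb{N} \cup \{\infty\}$.
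\end{theorem}

\subsection{Distribution theory}

For the CLT, CP add the following condition.

\medskip
\noindent \textbf{Assumption (V)}: \textit{The volatility is never zero (V$_1$), and it has the form:
\begin{equation}
\tag{V$_2$}
\sigma_t = \sigma_0 + \int_0^t \mu_u' \dd u + \int_0^t \sigma_u' \dd W_u + \int_0^t v_u' \dd B_u'.
\end{equation}
Here $B'$ is an $(\F_t)$-Brownian motion independent of $W$, the processes $\mu'$, $\sigma'$, $v'$ are adapted and c\`adl\`ag, and $\mu'$ is locally bounded and predictable.}

\begin{definition}
\label{Stable}
Let $Z$ be defined on an extension of $(\Omega, \F, \mathbb{P})$. We write $Z_n \overset{d_s}{\to} Z$, and say that the convergence is \textup{stable}, if $\E[Y g(Z_n)] \to \E[Y g(Z)]$ whenever $Y$ is bounded and $\F$-measurable and $g$ is bounded and continuous.
\end{definition}

The case $m = \infty$ of the next result is the main theorem of CP (their Theorem 2), with $\Lambda_\infty \simeq 0.4073$. The general case is the CLT in their Theorem 3. Condition V$_1$ is not required.

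\begin{theorem}
\label{CLT}
Suppose that \eqref{Price} and V$_2$ hold, and let $m = m_n \to c$ in $\mathbb{N} \cup \{\infty\}$. Then, as $n \to \infty$,
\begin{equation}
Z_n = \sqrt{n} \left( RRV_m^{\Delta} - IV \right) \overset{d_s}{\to} Z = \sqrt{\Lambda_c} \int_0^1 \sigma_u^2 \dd B_u,
\end{equation}
where $B$ is a standard Brownian motion independent of $\F$.
\end{theorem}

Stable convergence holds jointly with any sequence that converges in probability. Since $Z$ is $N(0, \Lambda_c IQ)$ given $\F$, the two theorems combine into the feasible CLT of CP.

\begin{corollary}
If in addition $IQ > 0$ almost surely, as is the case under V$_1$, then:
\begin{equation}
\frac{\sqrt{n} \left( RRV_m^{\Delta} - IV \right)}{\sqrt{\Lambda_m RRQ_m^{\Delta}}} \overset{d}{\to} N(0,1).
\end{equation}
\end{corollary}

\subsection{Comparison with earlier proofs}

Two ideas of CP are kept: the expansion of $p$ to second order within an interval, and the reflection $(W, B') \mapsto (-W, -B')$. Their other ingredients are dispensed with.
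\begin{itemize}
\item The derivative of a maximum (their Lemma 1), the uniqueness of the Brownian extremal times and the uniform control of the remainder all give way to Lemma \ref{Key} below. Its constants do not depend on $m$, so discrete data need no second proof.
\item The stable limit theorem is not invoked. Hence there are no conditions on martingales orthogonal to $W$ to verify, for which CP use Clark's representation.
\item The approximation error is not split into a martingale and a bias (their Parts II and III). A single bound on conditional characteristic functions controls both.
\item The Riemann sum estimate that CP take from Barndorff-Nielsen, Graversen, Jacod, Podolskij and Shephard (2006) is obtained by one integration by parts.
\end{itemize}
In exchange we use Girsanov's theorem twice, in its textbook form.

The devices involved have a history. Trading a small adapted shift of Brownian motion for a Girsanov weight is due to Bismut (1981), and Ni (2025) moves part of a path perturbation into such a weight to compute sensitivities of diffusions. The telescoping product is the classical route to martingale CLTs (e.g., Brown (1971)). Viewing stable convergence as convergence under reweighted measures goes back to R\'enyi (1963) and Aldous and Eagleson (1978).

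Closest in spirit are Mykland and Zhang (2009). They exploit the interplay of stable convergence and measure change to remove the drift, and to pass to locally constant volatility for discrete observations. The latter step is not available for a fully observed path, because laws with different quadratic variations are mutually singular. The moving average in Lemma \ref{Key} gets around this obstacle.

\begin{remark}
The proof applies unchanged if $R_m^2/\lambda_{2,m}$ is replaced by any real functional $F$ with $F(sx) = s^2 F(x)$ for $s \in \mathbb{R}$, $\E[F(W)] = 1$ and $|F(x) - F(z)| \leq C \|x - z\| (\|x\| + \|z\|)$ in the supremum norm. The variance factor is then $\mathrm{var}[F(W)]$. The estimators of Garman and Klass (1980) and Rogers and Satchell (1991) are examples.
\end{remark}

\section{Conclusions and open directions}

The CLT for $RRV$ rests on one fact: to first order, an even Lipschitz functional of Brownian motion is insensitive to an adapted perturbation that is invariant under reflection. This accounts for the drift, for the movement of volatility and for the stability of the limit. Like the theorems of CP, our results concern equidistant intervals and, in the CLT, continuous volatility. It would be of interest to carry the method over to jumps in $\sigma$ and to random sampling times.

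\appendix
\section{Appendix}

We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $\|\cdot\|_2$ for the $L^2(\mathbb{P})$-norm and $\E_j = \E[\,\cdot \mid \F_{t_j}]$. Sums and products run over $j = 0, \ldots, n-1$. Constants $C$ may change between lines, but never depend on $n$, $j$ or $m$. Define the rescaled price path:
\begin{equation*}
X_j(t) = \sqrt{n} \left( p_{t_j + t/n} - p_{t_j} \right), \qquad 0 \leq t \leq 1,
\end{equation*}
and form $w_j$ and $w_j'$ from $W$ and $B'$ in the same way. Then $(w_j, w_j')$ is a planar Brownian motion independent of $\F_{t_j}$. With $F_{r,m} = R_m^r / \lambda_{r,m}$,
\begin{equation*}
RRV_m^{\Delta} = \frac{1}{n} \sum_j F_{2,m}(X_j), \qquad RRQ_m^{\Delta} = \frac{1}{n} \sum_j F_{4,m}(X_j).
\end{equation*}
$R_m$ is a seminorm with $|x_1 - x_0| \leq R_m(x) \leq 2\|x\|$. For $r = 2, 4$, this gives $\lambda_{r,m} \geq 1$ and
\begin{equation}
\label{Lip}
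|F_{r,m}(x) - F_{r,m}(z)| \leq 2^r \|x - z\| \left( \|x\| + \|z\| \right)^{r-1}.
\end{equation}
Also, $R_m \to R_\infty$ pointwise as $m \to \infty$, so $\lambda_{r,m} \to \lambda_{r,\infty}$ and $\Lambda_m \to \Lambda_\infty$ by dominated convergence.

Besides elementary It\^o calculus, we use Girsanov's theorem (Jacod and Shiryaev (2003, Theorem III.3.11), combined with L\'evy's characterization): \textit{if $\mathbb{Q}$ is equivalent to $\mathbb{P}$ with density process $N$, and $U$ is a possibly multivariate Brownian motion under $\mathbb{P}$, then $U - \int N_-^{-1} \dd \langle N, U \rangle$ is a Brownian motion under $\mathbb{Q}$ for the same filtration.} Stochastic integrals are the same under both measures.

\subsection{Proof of Theorem \ref{LLN}}

The argument is essentially that of CP. By stopping, we may take $\mu$ and $\sigma$ bounded. The Burkholder and Jensen inequalities give:
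\begin{equation*}
\frac{1}{n} \sum_j \E \|X_j - \sigma_{t_j} w_j\|^4 \leq \frac{C}{n^2} + C\, \E \int_0^1 \left( \sigma_u - \sigma_{\lfloor nu \rfloor / n} \right)^4 \dd u \to 0,
\end{equation*}
as $\sigma$ is c\`adl\`ag. By \eqref{Lip} and H\"older's inequality, we can thus replace $X_j$ by $\sigma_{t_j} w_j$, simultaneously for all $m$. For fixed $m$, the sum $n^{-1} \sum_j \sigma_{t_j}^r (F_{r,m}(w_j) - 1)$ has orthogonal terms and second moment $O(1/n)$, while $n^{-1} \sum_j \sigma_{t_j}^r \to \int_0^1 \sigma_u^r \dd u$. This settles any finite set of values of $m$. Uniformity follows, because $\E \sup_{m \geq k} |F_{r,m}(W) - F_{r,\infty}(W)| \to 0$ as $k \to \infty$ by dominated convergence. \hfill $\blacksquare$

\subsection{Proof of Theorem \ref{CLT}}

Let $\G$ be the class of functionals $G : C[0,1] \to \mathbb{C}$ such that:
\begin{equation}
\label{Class}
G(0) = 0, \qquad G(-x) = G(x), \qquad |G(x) - G(z)| \leq \|x - z\| \left( \|x\| + \|z\| \right).
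\end{equation}
No constant below depends on $G \in \G$. The core of the proof is the following lemma.

\begin{lemma}
\label{Key}
Let $(w, w')$ be a planar Brownian motion on $[0,1]$, and put
\begin{equation*}
y_t = \left( t, \ \int_0^t w_u \dd w_u, \ \int_0^t w_u' \dd w_u \right).
\end{equation*}
For each $\delta > 0$ there is a constant $C_\delta$ such that, for all $G \in \G$, $s \in \mathbb{R}$ and $a \in \mathbb{R}^3$,
\begin{equation*}
\bigl| \E \left[ G(sw + a \cdot y) - G(sw) \right] \bigr| \leq \delta |s| |a| + C_\delta |a|^2.
\end{equation*}
\end{lemma}

\noindent \textbf{Proof} \\[0.15cm]
By Doob's inequality, $\E \|y\|^2 < \infty$. If $|s| \leq |a|$, \eqref{Class} therefore bounds the left-hand side by $C|a|^2$. Otherwise, replace $G$ by $s^{-2} G(s\,\cdot) \in \G$ and $a$ by $a/s$. So we may assume $s = 1$ and $|a| \leq 1$, and also $\delta \leq 1$.

We first turn $y$ into a drift. Put $y_t = 0$ for $t < 0$. The primitive of $k(y_t - y_{t - 1/k})$ is the moving average $k \int_{t - 1/k}^t y_u \dd u$, which is bounded by $\|y\|$ and tends uniformly to $y$ as $k \to \infty$. Fix a large $k$, and then truncate each coordinate of $k(y_t - y_{t-1/k})$ at a high level. By dominated convergence, this yields a bounded, continuous, adapted process $\theta$, depending only on $\delta$, with $\E \|y - \int_0^{\cdot} \theta_u \dd u\|^2 \leq \delta^2$. For $\tilde{w} = w + \int_0^{\cdot} a \cdot \theta_u \dd u$, \eqref{Class} and the Cauchy-Schwarz inequality give:
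\begin{equation}
\label{Smooth}
\E \left| G(w + a \cdot y) - G(\tilde{w}) \right| \leq C \delta |a|,
\end{equation}
where $C$ is an absolute constant.

Next we remove the drift. Let $M = \int_0^{\cdot} a \cdot \theta_u \dd w_u$ and $L = \exp(-M - \langle M \rangle / 2)$. As $\theta$ is bounded, $L$ is a martingale with $\|L_t\|_2 \leq C_\delta$, and Girsanov's theorem gives $\E[G(\tilde{w}) L_1] = \E[G(w)]$. The reflection $(w, w') \mapsto (-w, -w')$ preserves the law and leaves $y$, $\theta$ and $G(w)$ unchanged, but it reverses the sign of $M$. Hence $\E[G(w) M_1] = 0$. Together, these two identities show that:
\begin{equation}
\label{Identity}
\E \left[ G(\tilde{w}) - G(w) \right] = \E \left[ \bigl( G(\tilde{w}) - G(w) \bigr) (1 - L_1) \right] + \E \left[ G(w) (1 - L_1 - M_1) \right].
\end{equation}
Now $1 - L = \int L \, \dd M$ and $1 - L - M = \int (L - 1) \dd M$, so by the It\^o isometry:
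\begin{equation*}
\|1 - L_t\|_2 \leq C_\delta |a|, \qquad \|1 - L_1 - M_1\|_2 \leq C_\delta |a|^2.
\end{equation*}
By \eqref{Class}, $\|G(\tilde{w}) - G(w)\|_2 \leq C_\delta |a|$ and $\|G(w)\|_2 \leq C$. Thus \eqref{Identity} is at most $C_\delta |a|^2$ in modulus. Add \eqref{Smooth} and rename $\delta$. \hfill $\blacksquare$

\bigskip
\noindent We prove the theorem for every model of the form \eqref{Price} and V$_2$ whose coefficients are progressively measurable and satisfy:
\begin{equation}
\tag{B}
\sigma, \ \sigma', \ v' \text{ are bounded}, \qquad \E \int_0^1 \left( \mu_u^2 + \mu_u'^{\,2} \right) \dd u < \infty.
\end{equation}
No other property of the coefficients is assumed from here on. This suffices. In the original model, let $\tau_k$ be the first time that $|\sigma_t| + |\sigma_t'| + |v_t'| + \int_0^t (\mu_u^2 + \mu_u'^{\,2}) \dd u$ exceeds $k$. Multiply $\mu_t$, $\mu_t'$, $\sigma_t'$, $v_t'$ by $1_{\{t < \tau_k\}}$ and $\sigma_0$ by $1_{\{\tau_k > 0\}}$, and redefine $\sigma$ and $p$ accordingly. The new model satisfies (B). It agrees with the old one over $[0,1]$ on the event $\{\tau_k > 1\}$, which does not depend on $n$ and has probability tending to one.

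There are three parts. Part I transfers Lemma \ref{Key} to the price process, Part II computes a characteristic function, and Part III deduces stable convergence.

\bigskip
\noindent \textbf{Part I: Freezing the volatility} \\[0.15cm]
We claim that:
\begin{equation}
\label{PartI}
\sup_{G \in \G} \frac{1}{\sqrt{n}} \sum_j \E \Bigl| \E_j \left[ G(X_j) - G(\sigma_{t_j} w_j) \right] \Bigr| \to 0.
\end{equation}
Put $\alpha = (\mu, \sigma', v')$. Let $\bar{\alpha}_j = (\bar{\mu}_j, \bar{\sigma}_j', \bar{v}_j')$ be its average over the preceding interval $[t_{j-1}, t_j]$, with $\bar{\alpha}_0 = 0$.\footnote{The value at $t_j$ would not do for a drift that is merely predictable, as the indicator of the rationals shows.} Then $\bar{\alpha}_j$ is $\F_{t_j}$-measurable. This delayed averaging is a contraction of $L^2[0,1]$. It converges to the identity on continuous functions, and hence on all of $L^2[0,1]$. With dominated convergence in $\omega$, we get:
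\begin{equation}
\label{Average}
\frac{1}{n} \sum_j \E |\bar{\alpha}_j|^2 \leq C, \qquad \sum_j e_j \to 0, \qquad \text{where } e_j = \E \int_{t_j}^{t_{j+1}} \Bigl( |\alpha_u - \bar{\alpha}_j|^2 + \frac{\mu_u'^{\,2}}{n} \Bigr) \dd u.
\end{equation}
Form $y_j$ from $(w_j, w_j')$ as in Lemma \ref{Key}, and set $\hat{X}_j = \sigma_{t_j} w_j + n^{-1/2} \bar{\alpha}_j \cdot y_j$. By \eqref{Price} and V$_2$,
\begin{align*}
X_j(t) - \hat{X}_j(t) &= \sqrt{n} \int_{t_j}^{t_j + t/n} (\mu_u - \bar{\mu}_j) \dd u + \sqrt{n} \int_{t_j}^{t_j + t/n} \rho_u \dd W_u, \\
\rho_u &= \int_{t_j}^u \mu_r' \dd r + \int_{t_j}^u (\sigma_r' - \bar{\sigma}_j') \dd W_r + \int_{t_j}^u (v_r' - \bar{v}_j') \dd B_r'.
\end{align*}
Here $\E [\rho_u^2] \leq 2 e_j$, so $\E \|X_j - \hat{X}_j\|^2 \leq C e_j$ by the Cauchy-Schwarz and Doob inequalities. By \eqref{Average}, $n^{-1} \sum_j \E \|\hat{X}_j\|^2$ is bounded, and hence so is $n^{-1} \sum_j \E \|X_j\|^2$. From \eqref{Class} and Cauchy-Schwarz,
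\begin{equation*}
\frac{1}{\sqrt{n}} \sum_j \E \bigl| G(X_j) - G(\hat{X}_j) \bigr| \leq C \Bigl( \sum_j e_j \Bigr)^{1/2} \to 0.
\end{equation*}
Finally, apply Lemma \ref{Key} conditionally on $\F_{t_j}$, with $s = \sigma_{t_j}$ and $a = n^{-1/2} \bar{\alpha}_j$:
\begin{equation*}
\frac{1}{\sqrt{n}} \sum_j \E \Bigl| \E_j \bigl[ G(\hat{X}_j) - G(\sigma_{t_j} w_j) \bigr] \Bigr|
\leq \frac{1}{n} \sum_j \E \Bigl[ \delta |\sigma_{t_j}| |\bar{\alpha}_j| + \frac{C_\delta}{\sqrt{n}} |\bar{\alpha}_j|^2 \Bigr]
\leq C \Bigl( \delta + \frac{C_\delta}{\sqrt{n}} \Bigr).
\end{equation*}
Letting $n \to \infty$ and then $\delta \to 0$ proves \eqref{PartI}.

\bigskip
\noindent \textbf{Part II: The characteristic function} \\[0.15cm]
Fix a real $\xi \neq 0$. We claim that:
\begin{equation}
\label{PartII}
\E \left[ \exp \left( \ii \xi Z_n + \tfrac{1}{2} \xi^2 \Lambda_c IQ \right) \right] \to 1.
\end{equation}
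Define:
\begin{equation*}
\zeta_j(x) = \exp \Bigl( \frac{\ii \xi}{\sqrt{n}} \bigl( F_{2,m}(x) - \sigma_{t_j}^2 \bigr) + \frac{\xi^2 \Lambda_m}{2n} \sigma_{t_j}^4 \Bigr),
\end{equation*}
so that $|\zeta_j| \leq e^{C/n}$. Given $\F_{t_j}$, the variable $F_{2,m}(\sigma_{t_j} w_j) - \sigma_{t_j}^2 = \sigma_{t_j}^2 (F_{2,m}(w_j) - 1)$ has mean zero, variance $\Lambda_m \sigma_{t_j}^4$ and third absolute moment at most $C$. By Taylor's formula,
\begin{equation*}
\bigl| \E_j [\zeta_j(\sigma_{t_j} w_j)] - 1 \bigr| \leq C n^{-3/2}.
\end{equation*}
By \eqref{Lip}, the functional
\begin{equation*}
G_n = \frac{\sqrt{n}}{4 \xi} \Bigl( \exp \bigl( \ii \xi F_{2,m} / \sqrt{n} \bigr) - 1 \Bigr)
\end{equation*}
belongs to $\G$. Moreover, $\zeta_j(X_j) - \zeta_j(\sigma_{t_j} w_j)$ equals $n^{-1/2} \bigl( G_n(X_j) - G_n(\sigma_{t_j} w_j) \bigr)$ times an $\F_{t_j}$-measurable factor of modulus at most $C$. So \eqref{PartI} gives $\sum_j \E | \E_j[\zeta_j(X_j)] - 1 | \to 0$. The products $\prod_{l < j} \zeta_l(X_l)$ are $\F_{t_j}$-measurable and bounded by $e^C$, and telescoping yields:
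\begin{equation*}
\Bigl| \E \prod_j \zeta_j(X_j) - 1 \Bigr| = \Bigl| \sum_j \E \Bigl[ \bigl( \E_j[\zeta_j(X_j)] - 1 \bigr) \prod_{l < j} \zeta_l(X_l) \Bigr] \Bigr| \to 0.
\end{equation*}
The full product equals $\exp \bigl( \ii \xi (Z_n + D_n) + \tfrac{1}{2} \xi^2 \Lambda_m n^{-1} \sum_j \sigma_{t_j}^4 \bigr)$, where, integrating by parts on each interval,
\begin{equation*}
D_n = \sqrt{n} \Bigl( IV - \frac{1}{n} \sum_j \sigma_{t_j}^2 \Bigr) = \int_0^1 \frac{\lceil nu \rceil - nu}{\sqrt{n}} \, \dd (\sigma_u^2).
\end{equation*}
The integrand is at most $n^{-1/2}$, and under (B) the It\^o process $\sigma^2$ has square-integrable coefficients. Thus $\|D_n\|_2 \to 0$. Since also $\Lambda_m n^{-1} \sum_j \sigma_{t_j}^4 \to \Lambda_c IQ$, bounded convergence gives \eqref{PartII}.

\bigskip
\noindent \textbf{Part III: Stability} \\[0.15cm]
Let $Y > 0$ be $\F$-measurable, with $Y$ and $1/Y$ bounded and $\E[Y] = 1$. Put $\dd \mathbb{Q} = Y \dd \mathbb{P}$ and $N_t = \E[Y \mid \F_t]$. Projecting the square-integrable martingale $N$ onto the stochastic integrals with respect to $(W, B')$ gives predictable $\psi$ and $\psi'$ with:
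\begin{equation*}
\dd \langle N, W \rangle_u = \psi_u \dd u, \qquad \dd \langle N, B' \rangle_u = \psi_u' \dd u, \qquad \E \int_0^1 \left( \psi_u^2 + \psi_u'^{\,2} \right) \dd u \leq \E[Y^2].
\end{equation*}
By Girsanov's theorem, $p$ and $\sigma$ satisfy \eqref{Price} and V$_2$ under $\mathbb{Q}$, with a new planar Brownian motion, the same $\sigma$, $\sigma'$, $v'$, and the drifts:
\begin{equation*}
\mu + \frac{\sigma \psi}{N_-} \qquad \text{and} \qquad \mu' + \frac{\sigma' \psi + v' \psi'}{N_-}.
\end{equation*}
As $Y$ and $1/N$ are bounded, (B) holds under $\mathbb{Q}$. The random variables $Z_n$ and $IQ$ have not changed, so Part II, applied under $\mathbb{Q}$, reads:
\begin{equation*}
\E \left[ Y \exp \left( \ii \xi Z_n + \tfrac{1}{2} \xi^2 \Lambda_c IQ \right) \right] \to \E[Y].
\end{equation*}
By linearity this holds for every bounded $\F$-measurable $Y$. Replacing $Y$ by $Y \exp(-\tfrac{1}{2} \xi^2 \Lambda_c IQ)$, we arrive at:
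\begin{equation*}
\E \bigl[ Y e^{\ii \xi Z_n} \bigr] \to \E \bigl[ Y e^{-\xi^2 \Lambda_c IQ / 2} \bigr] = \E \bigl[ Y e^{\ii \xi Z} \bigr], \qquad \xi \in \mathbb{R}.
\end{equation*}
L\'evy's continuity theorem, applied with the positive and negative parts of $Y$ as weights, turns this into the convergence required by Definition \ref{Stable}. \hfill $\blacksquare$

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small

\item Aldous, D. J. and Eagleson, G. K. (1978), `On mixing and stability of limit theorems', \textit{Annals of Probability} \textbf{6}, 325--331.

\item Andersen, T. G., Bollerslev, T., Diebold, F. X. and Labys, P. (2001), `The distribution of realized exchange rate volatility', \textit{Journal of the American Statistical Association} \textbf{96}, 42--55.

\item Barndorff-Nielsen, O. E., Graversen, S. E., Jacod, J., Podolskij, M. and Shephard, N. (2006), `A central limit theorem for realised power and bipower variations of continuous semimartingales', in \textit{From Stochastic Calculus to Mathematical Finance}, Springer, 33--68.

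\item Barndorff-Nielsen, O. E. and Shephard, N. (2002), `Econometric analysis of realized volatility and its use in estimating stochastic volatility models', \textit{Journal of the Royal Statistical Society, Series B} \textbf{64}, 253--280.

\item Bismut, J.-M. (1981), `Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions', \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{56}, 469--505.

\item Brown, B. M. (1971), `Martingale central limit theorems', \textit{Annals of Mathematical Statistics} \textbf{42}, 59--66.

\item Christensen, K. and Podolskij, M. (2007), `Realized range-based estimation of integrated variance', \textit{Journal of Econometrics} \textbf{141}, 323--349. arXiv:2601.20463.

\item Christensen, K. and Podolskij, M. (2012), `Asymptotic theory of range-based multipower variation', \textit{Journal of Financial Econometrics} \textbf{10}, 417--456. arXiv:2602.19287.

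\item Duembgen, M. and Podolskij, M. (2015), `High-frequency asymptotics for path-dependent functionals of It\^o semimartingales', \textit{Stochastic Processes and their Applications} \textbf{125}, 1195--1217. arXiv:1403.0217.

\item Feller, W. (1951), `The asymptotic distribution of the range of sums of independent random variables', \textit{Annals of Mathematical Statistics} \textbf{22}, 427--432.

\item Garman, M. B. and Klass, M. J. (1980), `On the estimation of security price volatilities from historical data', \textit{Journal of Business} \textbf{53}, 67--78.

\item Jacod, J. and Shiryaev, A. N. (2003), \textit{Limit Theorems for Stochastic Processes}, 2nd edn, Springer.

\item Martens, M. and van Dijk, D. (2007), `Measuring volatility with the realized range', \textit{Journal of Econometrics} \textbf{138}, 181--207.

\item Mykland, P. A. and Zhang, L. (2009), `Inference for continuous semimartingales observed at high frequency', \textit{Econometrica} \textbf{77}, 1403--1445.

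\item Ni, A. (2025), `Path-kernel method for differentiating unstable diffusions', arXiv:2503.00718.

\item Parkinson, M. (1980), `The extreme value method for estimating the variance of the rate of return', \textit{Journal of Business} \textbf{53}, 61--65.

\item R\'enyi, A. (1963), `On stable sequences of events', \textit{Sankhy\=a, Series A} \textbf{25}, 293--302.

\item Rogers, L. C. G. and Satchell, S. E. (1991), `Estimating variance from high, low and closing prices', \textit{Annals of Applied Probability} \textbf{1}, 504--512.

\end{list}

\end{document}
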